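\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tg}{\nu_*}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\lp}{\lambda_{\mathrm{P}}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{The Critical Step Size of Langevin Monte Carlo\\ under Strong Dissipativity}
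\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the step size of unadjusted Langevin Monte Carlo (LMC) must be when the potential on $\R^d$ has a Lipschitz gradient and is strongly dissipative with defect $b$. Existing guarantees take the step size inversely proportional to the logarithmic Sobolev constant $\lambda$, which can be exponential in $b$ in every dimension. For a fixed, sufficiently large condition number, we prove that the critical step size is $\exp(-\Theta(d\log(1+b/d)))$, up to powers of $d$. For any larger step size, we construct a smooth potential on which every iterate of LMC is at total variation distance at least $1/2$ from the target. Exponentially small steps are therefore necessary when $d\geq b$, however long the algorithm runs. The matching upper bound holds in Chi-squared divergence, uniformly in time. In fixed dimension, it allows polynomially small steps and reduces the iteration count from quadratic to linear in $\lambda$. For potentials with bounded higher derivatives we also find the leading constant: the critical step size is $(b/d)^{-(1/4+o(1))d}$ as $d$ and $b/d$ grow.
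\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\tg\propto e^{-f}$ be a probability density on $\R^d$. The Langevin Monte Carlo (LMC) algorithm with step size $\eta$ is the recursion
\begin{equation}\label{eq:lmc}
x_{j+1}=x_j-\eta\nabla f(x_j)+\sqrt{2\eta}\,\xi_j,
\end{equation}
with independent standard Gaussian vectors $\xi_j$. Erdogdu, Hosseinzadeh and Zhang \cite{EHZ} analyzed it for potentials that satisfy
\begin{equation}\label{eq:class}
\n{\nabla f(x)-\nabla f(y)}\leq L\n{x-y},\qquad
\ip{\nabla f(x)-\nabla f(y),x-y}\geq m\n{x-y}^2-b .
\end{equation}
We call $b$ the \emph{defect}. Write $\rho_N$ for the law of $x_N$ and $\lambda$ for the logarithmic Sobolev constant of $\tg$. Their main theorem gives $\chi^2(\rho_N|\tg)\leq\epsilon$ with
\begin{equation}\label{eq:ehz}
\eta=\widetilde\Theta\Big(\frac{m^2}{\lambda L^4}\cdot\frac{\epsilon}{b+d}\Big),\qquad
N=\widetilde{\mathcal O}\Big(\frac{\lambda^2L^4}{m^2}\cdot\frac{b+d}{\epsilon}\Big).
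\end{equation}

The constant $\lambda$ dominates this estimate, since a double well of depth proportional to $b$ has $\lambda\geq e^{cb}/L$ already in dimension one. It enters twice. One factor is the time that the Langevin diffusion needs to cross the barrier. The other comes from the step size, because the proof lets discretization errors add up over that entire time. We ask whether the second factor is real. Does LMC need exponentially small steps to be accurate, even with an unlimited number of iterations?

The answer depends on the dimension. Our contributions are the following, for a fixed and sufficiently large condition number $\kappa=L/m$.
\begin{itemize}
\item If $m\eta\geq\exp(-cd\log(1+b/d))$, there is a smooth potential satisfying \eqref{eq:class} for which $\mathrm{TV}(\rho_N,\tg)\geq 1/2$ for every $N\geq1$. For $d\geq b$, no analysis can therefore remove the exponential dependence of the step size \eqref{eq:ehz} on $b$. Weakening the metric to total variation does not help, and neither does bounding higher derivatives.
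\item A step size $\epsilon\exp(-Cd\log(1+b/d))/L$, up to powers of $d$ and $\log(1/\epsilon)$, gives $\chi^2(\rho_N|\tg)\leq\epsilon$ for all large $N$. The bound behind this statement depends on the number of wells, and only polynomially on their depth. In fixed dimension, and for mixtures with few components, the resulting iteration count is linear in $\lambda$.
\item With bounded higher derivatives, the two bounds have the same leading constant $1/4$ in the exponent.
\end{itemize}

Section~\ref{sec:motive} explains the two mechanisms and states the key lemmas. The theorems are in Section~\ref{sec:main}, examples in Section~\ref{sec:examples}, and the remaining gaps in Section~\ref{sec:con}. Most proofs are in the appendices.

\medskip\noindent\textbf{Related work.}
Vempala and Wibisono \cite{VW} analyzed LMC in KL divergence under a logarithmic Sobolev inequality. Chewi et al.\ \cite{CEL} improved \eqref{eq:ehz} to $\eta=\widetilde\Theta(\epsilon/(\lambda L^2d))$, uniformly in time and without dissipativity. For potentials that are strongly convex outside a ball of radius $R$, the step sizes in \cite{CCA,MCJ} are exponentially small in $LR^2$. The higher-order bounds of \cite{MFWB} also depend polynomially on $\lambda$. For strongly convex potentials, see \cite{PW} for recent Wasserstein bias estimates and \cite{LZT} for a lower bound from Gaussian targets.

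Known exponential lower bounds for non-convex potentials concern mixing times \cite{Proj} or numbers of queries \cite{HZ}, and \cite{ZS} proves a query lower bound of order $\lambda L$. They do not restrict the step size of an algorithm that may run for as long as it likes. In the other direction, the guarantees without $\lambda$ that we know either control the Fisher information \cite{BCE}, which does not determine the weights of the modes, or take those weights from the initialization \cite{KLV}. To our knowledge, neither of our two bounds was known.

Several ingredients are classical. Expansions of the invariant measure of a discretized diffusion go back to \cite{TT}; see also \cite{DF,LM}. Transport by an asymmetric periodic potential is the ratchet effect \cite{Rei}, and long winding paths are a standard source of hard instances \cite{HPV}. Our upper bound is a continuous analogue of O'Cinneide's theorem \cite{OC}: small relative perturbations of the rates of an $n$-state chain change its stationary law by a relative amount proportional to $n$, whatever the spectral gap. Its proof adapts the truncation method of Boccardo and Gallou\"et \cite{BG} for equations with $L^1$ data.

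\medskip\noindent\textbf{Notation.}
The letters $c,C$ denote positive absolute constants that may change from line to line. We use $\n{\cdot}$ for Euclidean and operator norms, $M:M'$ for the entrywise inner product of matrices, and $\mu g=\int g\,d\mu$. The transition kernel of \eqref{eq:lmc} is $P$, and
\[
\tx_t=x-t\nabla f(x)+\sqrt{2t}\,\xi
\]
denotes a step of size $t$ from $x$, with $\xi\sim\mathcal N(0,I)$ independent of $x$. Recall that $\chi^2(\rho|\nu)=\int(\rho/\nu-1)^2d\nu\geq4\,\mathrm{TV}(\rho,\nu)^2$. The optimal Poincar\'e constant of $\tg$ is $\lp$. It satisfies $1/L\leq\lp\leq\lambda$, where the first inequality is the Cram\'er--Rao bound.

\section{Accumulation of Bias: Motivation and Assumptions}\label{sec:motive}
Throughout, $x_0\sim\mathcal N(0,\sigma^2I)$ for a fixed $\sigma^2\leq1/L$. This covers the initialization in \cite{EHZ}.

\begin{assumption}\label{as:1}
The potential satisfies \eqref{eq:class} for all $x,y$, and $\nabla f(0)=0$.
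\end{assumption}
\begin{assumption}\label{as:2}
The potential is $C^{10}$, and $\n{\nabla^jf}\leq L^{j/2}$ for $2\leq j\leq10$.
\end{assumption}
The condition $\nabla f(0)=0$ is a choice of origin. Assumption~\ref{as:2} is used only where stated. Rescaling space preserves both assumptions and the numbers $b$, $\kappa$, $L\eta$, $L\lambda$ and $L\sigma^2$, so we may normalize either $L$ or $m$.

We first identify the part of the discretization error that can accumulate. Let $H=\nabla^2f$, and let $\cL=\Delta-\ip{\nabla f,\nabla}$ act entrywise on vectors and matrices. Define
\begin{equation}\label{eq:J}
u=\tfrac14\n{\nabla f}^2-\tfrac12\Delta f,\qquad
J_f=\tfrac13\big((\cL H)\nabla f-\dv\cL H\big)-\tfrac12\big(\cL\nabla u+H\nabla u\big).
\end{equation}

\begin{lemma}\label{lem:exp}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $L$ an absolute constant, and let $\eta\leq c$. Let $U$ be smooth and bounded, with bounded derivatives, and let $x\sim\mu\propto\exp(-f+\eta u+\eta^2U)$. Then every bounded Lipschitz $g$ satisfies
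\[
\big|\mu Pg-\mu g-\eta^3\mu\ip{J_f-\nabla U,\nabla g}\big|
\leq\eta^4\sup_{0\leq t\leq\eta}\E\big[\Pi(x)\n{\nabla g(\tx_t)}\big],
\]
where $\Pi=C(d+\n{\nabla f}+\max_{1\leq j\leq8}\n{\nabla^jU})^C$. Moreover, $\n{J_f-\nabla U}\leq\Pi$.
\end{lemma}
\begin{proof}
Since $\n{\nabla f}^2\leq2L(f-\min f)$, the measure $\mu$ has Gaussian tails, which justifies integration by parts. Take $g$ smooth with bounded derivatives. The final identity involves only $g$ and $\nabla g$, and extends to Lipschitz $g$ by mollification.

Let $\cA_j$ be the operator $(\Delta-\ip{a,\nabla})^j$, expanded with $a$ constant and then evaluated at $a=\nabla f(x)$. Thus $\cA_1=\cL$. The $j$th derivative of $t\mapsto\E g(\tx_t)$ is $\E[\cA_jg(\tx_t)]$, with the coefficients frozen at $x$. Hence
\begin{equation}\label{eq:taylor}
\mu Pg-\mu g=\sum_{j=1}^3\frac{\eta^j}{j!}\,\mu\cA_jg+\int_0^\eta\frac{(\eta-t)^3}{6}\,\E[\cA_4g(\tx_t)]\,dt .
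\end{equation}
With $M=(I-tH)^{-1}$, integration by parts in $x$ gives
\[
\E[\beta(x)\,\partial_i\phi(\tx_t)]=\E[\bar\beta(x)\,\phi(\tx_t)],\qquad
\bar\beta=-\mu^{-1}\textstyle\sum_l\partial_l(\mu M_{il}\beta).
\]
Applying this at most seven times to each term writes $\E[\cA_4g(\tx_t)]$ as $\E\ip{v_t(x),\nabla g(\tx_t)}$, with $\n{v_t}\leq\Pi$.

Put $w=\eta u+\eta^2U$. Write $O(\eta^i)$ for an expression $\mu\ip{v,\nabla g}$ with $\n v\leq\eta^i\Pi$. The same integration by parts at $t=0$ shows that a term below whose coefficient contains $i$ derivatives of $w$ as factors is $O(\eta^i)$. The product rule gives
\[
\cA_{j+1}g=(\dv-\ip{\nabla f,\cdot})(\cA_j\nabla g)+j\,H:\cA_{j-1}\nabla^2g .
\]
We also have $\mu(\dv v-\ip{\nabla f,v})=-\mu\ip{\nabla w,v}$ and $H\nabla f-\dv H=2\nabla u$. The adjoint of $\cL$ in $L^2(\mu)$ is $e^{-w}\cL e^w$, which differs from $\cL$ by terms containing derivatives of $w$. Therefore
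\begin{align*}
\mu\cA_1g&=-\mu\ip{\eta\nabla u+\eta^2\nabla U,\nabla g},\\
\mu\cA_2g&=-\mu\ip{\nabla w,\cL\nabla g}+\mu(H:\nabla^2g)
=\mu\ip{2\nabla u-\eta\cL\nabla u-\eta H\nabla u,\nabla g}+O(\eta^2),\\
\mu\cA_3g&=-\mu\ip{\nabla w,\cA_2\nabla g}+2\mu(H:\cL\nabla^2g)
=2\mu\ip{(\cL H)\nabla f-\dv\cL H,\nabla g}+O(\eta).
\end{align*}
Substitute these into \eqref{eq:taylor}. The terms of order $\eta^2$ cancel, and those of order $\eta^3$ give $J_f-\nabla U$. The last claim follows directly from \eqref{eq:J}.
\end{proof}

The first-order error is thus a local reweighting by $e^{\eta u}$. What remains is a spurious drift $\eta^2J_f$, which need not be the gradient of a bounded function.

\medskip\noindent\textbf{Motivating example.}
Let $V$ be periodic on $\R$, put $a=V'$, and denote averages over a period by a bar. Here $u'=(aa'-a'')/2$ and $\cL H=a'''-aa''$. Integration by parts gives $\overline{a\,\cL H}=2\,\overline{aa'^2}$ and $\overline{\cL u'}=\overline{a'u'}=\frac12\overline{aa'^2}$. So $\overline{J_V}=\frac16\overline{aa'^2}$, and
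\begin{equation}\label{eq:ratchet}
\overline{J_{V_0}}=-\tfrac18\qquad\text{for}\qquad V_0(s)=-\sin s-\tfrac12\sin2s .
\end{equation}
This suggests that LMC tilts the density by $e^{-\eta^2s/8}$, which matters on lengths beyond $\eta^{-2}$.

\medskip\noindent\textbf{Long valleys.}
Strong dissipativity only leaves room for a straight valley of length about $\sqrt{b/m}$. A curved valley can be exponentially longer. Fix a smooth convex planar curve $\mathcal C$ that agrees with two perpendicular half-lines outside a disc. Scale it so that every point within distance $100$ has a unique nearest point on it.

\begin{lemma}\label{lem:curve}
Let $k\geq4$, $W\geq1$ and $\ell_0\geq CW$. There is a smooth closed curve in $\R^k$, of length $2\ell$ with $\ell_0\leq\ell\leq C\ell_0$, whose diameter is at most $CW(\ell_0/W)^{1/(k-2)}$. In the ball of radius $50W$ around any of its points, it coincides with an isometric copy of $W\mathcal C$.
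\end{lemma}

We place $V_0$ along this curve, between walls of height about $W^2\asymp\log(1/\eta)$. The main difficulty is that the bends create errors of their own, while the effect we want is exponentially small. Formula \eqref{eq:J} resolves this. It shows that the bends also contribute only at order $\eta^2$, and with a coefficient proportional to the curvature.

\medskip\noindent\textbf{Deep wells.}
For the converse, we need a notion of length that ignores the height of barriers. Consider finite covers of $\R^d$ by measurable sets $S_i$, together with numbers $\lambda_i\geq1/L$ such that
\begin{equation}\label{eq:cover}
\inf_{z\in\R}\int_{S_i}(g-z)^2d\tg\leq\lambda_i\int_{\R^d}\n{\nabla g}^2d\tg
\quad\text{for all bounded Lipschitz }g.
\end{equation}
The \emph{Poincar\'e length} $\Gamma$ is the infimum of $\sum_i\sqrt{L\lambda_i}$ over such covers.

\begin{lemma}\label{lem:gamma}
Under Assumption~\ref{as:1},
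\[
\Gamma^2\leq L\lp\leq C\kappa e^{C\kappa b}\qquad\text{and}\qquad
\Gamma^2\leq\kappa\,\big(C\kappa(1+b/d)\big)^{d}.
\]
\end{lemma}

The next lemma is the key to the upper bound. It shows that a spurious drift of size $\theta$ changes probabilities by a relative amount $\theta\Gamma$, times only the \emph{logarithm} of the running time.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as:1} hold with $L=1$, and let $\eta\leq1/4$. Let $\mu$ be a probability measure with $\tg/2\leq\mu\leq2\tg$. Suppose that for some $\theta>0$, $\tau\in(0,1)$ and all bounded Lipschitz $g$,
\begin{equation}\label{eq:resid}
|\mu Pg-\mu g|\leq\eta\theta\,\tg\n{\nabla g}+\tau\big(\n g_\infty+\n{\nabla g}_\infty\big).
\end{equation}
Let $N\geq1$ and $\Lambda=1+\log(1+N/\tau)$. If $\theta\Gamma\Lambda\leq c$, then every measurable $\varphi:\R^d\to[0,1]$ satisfies
\[
|\mu P^{N+1}\varphi-\mu P\varphi|\leq C\theta\Gamma\Lambda\;\mu P\varphi+CN\tau/\eta .
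\]
\end{lemma}

\section{Main Results}\label{sec:main}
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\geq4$, $L\geq Cm$ and $\eta>0$, and put $h=\max\{1,\log(1/(m\eta))\}$. If
\begin{equation}\label{eq:cond}
b\geq C\,h\,e^{4h/(d-3)},
\end{equation}
then there is a $C^\infty$ potential on $\R^d$, satisfying Assumptions~\ref{as:1} and~\ref{as:2}, for which LMC with step size $\eta$ obeys
\[
\mathrm{TV}(\rho_N,\tg)\geq\tfrac12\quad\text{and}\quad\chi^2(\rho_N|\tg)\geq1\qquad\text{for every }N\geq1 .
\]
\end{theorem}

The bound holds for every $N$, so neither early stopping nor a longer run repairs the error. The upper bound replaces $\lambda$ in the step size by $\Gamma^2/L$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:1} hold, let $\eta\leq1/L$, and put
\[
B=\kappa(b+d)+\log\frac1{L\eta},\qquad\delta=CB^C\,\Gamma\sqrt{L\eta}.
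\]
If $\delta\leq1$, then $\chi^2(\rho_N|\tg)\leq\delta^2$ for every $N\geq CB^2\lambda/\eta$. Under Assumption~\ref{as:2}, the same statement holds with
\[
\delta=CB^C\big(L\eta+\Gamma(L\eta)^2\big).
\]
\end{theorem}

Under Assumption~\ref{as:1} alone, accuracy $\epsilon$ is therefore reached, and kept, after
\begin{equation}\label{eq:iter}
N=\frac{\lambda L\,\Gamma^2}{\epsilon}\,\mathrm{poly}\big(\kappa,b,d,\log(1/\epsilon)\big)
\end{equation}
iterations. For fixed $d$, Lemma~\ref{lem:gamma} absorbs $\Gamma^2$ into the polynomial, so one of the two factors of $\lambda$ in \eqref{eq:ehz} disappears.

Define the \emph{critical step size} $\eta_*=\eta_*(d,L,m,b)$ as the supremum of those $\eta$ for which every potential satisfying Assumption~\ref{as:1} has $\chi^2(\rho_N|\tg)\leq1/2$ for some $N\geq1$.

\begin{corollary}\label{cor:crit}
For $d\geq4$, $b\geq C$ and $\kappa\geq C$, with $C_\kappa$ depending only on $\kappa$,
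\[
c\,d\log\Big(1+\frac bd\Big)\;\leq\;\log\frac1{m\eta_*}\;\leq\;C_\kappa\Big(d\log\Big(1+\frac bd\Big)+\log d\Big).
\]
\end{corollary}
\begin{proof}
Put $y=b/d$ and $h_*=cd\log(1+y)$. If $c\leq1/32$, then
\[
h_*e^{4h_*/(d-3)}\leq cd\,\sqrt{1+y}\,\log(1+y)\leq cb .
\]
For small $c$ and large $b$, condition \eqref{eq:cond} thus holds whenever $h\leq\max\{1,h_*\}$. This proves the first inequality. For the second, use the first bound of Lemma~\ref{lem:gamma} when $b\leq d$ and the second when $b>d$. Either way, $\log\Gamma\leq C_\kappa d\log(1+y)$. Now apply Theorem~\ref{thm:upper}, noting that $\log(b+d)=\log d+\log(1+y)$.
\end{proof}

\subsection{The exact exponent under higher-order smoothness}
Let $\eta_*^{\mathrm{sm}}$ be the critical step size for potentials that satisfy both assumptions.

\begin{corollary}\label{cor:sharp}
Fix $\kappa\geq C$. As $d\to\infty$ and $b/d\to\infty$,
\[
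\log\frac1{m\eta_*^{\mathrm{sm}}}=\Big(\frac14+o(1)\Big)\,d\log\frac bd .
\]
For fixed $d\geq4$ and all sufficiently large $b$, we have $b^{-d/4-C}\leq m\eta_*^{\mathrm{sm}}\leq b^{-d/4+1}$.
\end{corollary}
\begin{proof}
For each fixed $\gamma\in(0,1)$, the value $h=\gamma\frac{d-3}4\log(b/d)$ satisfies \eqref{eq:cond} once $b/d$ is large. This gives both upper bounds on $\eta_*^{\mathrm{sm}}$. Conversely, Theorem~\ref{thm:upper} and Lemma~\ref{lem:gamma} provide a successful step size with
\[
\log\frac1{L\eta}\leq\frac12\log\Gamma+C\log\big(2\kappa(b+d)\big)
\leq\frac d4\log\big(C\kappa(1+b/d)\big)+C\log\big(2\kappa(b+d)\big).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Mixtures with few components}
Let $\tg=\sum_{i\leq n}p_i\nu_i$ satisfy Assumption~\ref{as:1}, where each $\nu_i$ satisfies a Poincar\'e inequality with constant $\lambda_0\geq1/L$. The sets $S_i=\{p_i\nu_i\geq\tg/n\}$ cover $\R^d$, and
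\[
\inf_z\int_{S_i}(g-z)^2d\tg\leq np_i\lambda_0\,\nu_i\n{\nabla g}^2\leq n\lambda_0\,\tg\n{\nabla g}^2 .
\]
Hence $\Gamma^2\leq n^3L\lambda_0$, however little the components overlap.

The equal mixture of $\mathcal N(\pm a,I)$ is discussed in \cite{EHZ} for $\n a<1$. For any $a$, its potential has $\nabla f(x)=x-a\tanh\ip{a,x}$, so Assumption~\ref{as:1} holds with $L=1+\n a^2$, $m=1/2$ and $b=2\n a^2$. For large $\n a$ we have $\lambda\geq e^{c\n a^2}$. Theorem~\ref{thm:upper} nevertheless allows the step size $\epsilon/\mathrm{poly}(\n a,d,\log(1/\epsilon))$.

\subsection{Low temperature in fixed dimension}
Let $f=\beta F$, where $F$ satisfies Assumption~\ref{as:1} and $\beta\to\infty$. The condition number is constant and the defect is proportional to $\beta$. A step size polynomial in $1/\beta$ thus suffices for any fixed accuracy, although $\lambda$ is in general exponential in $\beta$.

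\subsection{Strong convexity outside a ball}
Take $d=\lfloor\log(1/\eta)\rfloor$ in the construction of Appendix~\ref{app:lower}. The potential then has $L\leq C$, and $\nabla^2f\succeq I/2$ outside a ball whose radius $R_0$ satisfies $R_0^2\asymp\log(1/\eta)$. So LMC can fail at a step size $\eta\leq e^{-cLR_0^2}$. The exponentially small step sizes of \cite{CCA,MCJ} are therefore necessary, up to the constant in the exponent.

\section{Conclusion}\label{sec:con}
Under strong dissipativity, the bias of LMC is governed by the length of the valleys in the potential, and depends only polynomially on the height of its barriers. The step size of \cite{EHZ} can be improved exponentially when $b$ is much larger than $d$. When $d\geq b$, its exponential dependence on $b$ is unavoidable. We leave the following questions open.
\begin{itemize}
\item Under Assumption~\ref{as:1} alone, our bounds only place the constant in Corollary~\ref{cor:sharp} between $1/4$ and $1$. For $d\geq b$, we do not identify the constant in the exponent.
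\item We have not optimized the polynomial factors or the dependence on $\kappa$. For strongly convex potentials, Theorem~\ref{thm:upper} does not improve the known dependence on the dimension.
\item Theorem~\ref{thm:lower} is a worst-case statement about constant step sizes, and the size of the valley is chosen according to $\eta$. Decreasing step sizes are not covered.
\end{itemize}

\appendix
\section{Proofs of the Main Results}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescale so that $m=1/2$. Then $L$ is at least a large constant and $\sigma\leq1$. Let $\eta_0$ be a small absolute constant, to be fixed below.

If $\eta\geq\eta_0$, take $f=L\n x^2/2$. The set where the first coordinate has absolute value at most $2/\sqrt L$ has target mass above $0.95$. For $N\geq1$, its $\rho_N$-mass is at most $4/\sqrt{4\pi\eta L}\leq0.1$, provided $L$ is large in terms of $\eta_0$.

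From now on $\eta<\eta_0$. We redefine $h=\log(1/\eta)$, which preserves \eqref{eq:cond}, and work in dimension $k=\min\{d,\lfloor h\rfloor\}$. Appending $d-k$ independent standard Gaussian coordinates preserves the assumptions and cannot decrease total variation. Set
\[
\ell_0=ph\eta^{-2},\qquad W=q\sqrt h,\qquad\tau=e^{-W^2/10}=\eta^{q^2/10},\qquad N_*=\lfloor\tau^{-1/4}\rfloor .
\]
We first choose $p$ large, then $q\geq p$ large in terms of $p$, and then $\eta_0$ small in terms of both. The constants $c,C$ in this proof do not depend on $p$ or $q$. Any fixed power of $W$ is smaller than any fixed positive power of $1/\eta$.

\medskip\noindent\textbf{Step 1: the potential.}
Take the curve from Lemma~\ref{lem:curve}. Translate it to pass through the origin, and parametrize it by arclength $s\in[-\ell,\ell]$ from there. Let $r(x)$ be the distance from $x$ to the curve. The arithmetic--geometric mean inequality gives $\frac{\log h}{2(k-2)}\leq1+\frac{2h}{(k-2)^2}$, and hence $\frac{2h+\frac12\log h}{k-2}\leq\frac{2h}{k-3}+1$. So the set $\{r\leq10W\}$ lies in the centered ball of radius
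\[
R=CWe^{2h/(k-3)} .
\]

For $r(x)<10W$, let $s(x)$ be the parameter of the nearest point on the curve. Locally the curve is planar. Let $\zeta$ be the signed normal coordinate in that plane and $y\in\R^{k-2}$ the orthogonal coordinates, so that $r^2=\zeta^2+\n y^2$. The functions $s,\zeta$ do not depend on $y$. By scaling,
\begin{equation}\label{eq:fermi}
\nabla s\perp\nabla\zeta,\quad\n{\nabla\zeta}=1,\quad\n{\nabla s}=\frac1{1-K\zeta},\quad
\n{\nabla^js}+\n{\nabla^j\zeta}\leq C_jW^{1-j},
\end{equation}
where the signed curvature $K=K(s)$ satisfies $|K|\leq1/(100W)$. A parallel normal frame identifies the tube $\cT=\{r\leq W\}$, cut at $s=\pm\ell$, with $(-\ell,\ell)\times\{z\in\R^{k-1}:\n z\leq W\}$. The metric becomes $(1-K\zeta)^2ds^2+\n{dz}^2$. For each $s$, the coordinate $\zeta$ is the component of $z$ along a unit vector.

Let $V$ be even and $2\ell$-periodic, equal to $V_0$ of \eqref{eq:ratchet} on $[1,\ell-1]$, and smoothly cut off to zero near $0$ and $\ell$. Fix smooth functions $\vartheta$ and $\phi$ such that
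\begin{itemize}
\item $0\leq\vartheta'\leq1$, $\vartheta(t)=t$ for $t\leq3$, and $\vartheta$ is constant for $t\geq4$;
\item $0\leq\phi''\leq1$, $\phi=0$ on $[0,1]$, and $\phi''=1$ on $[2,\infty)$.
\end{itemize}
Define
\begin{equation}\label{eq:f}
f=W^2\,\vartheta\Big(\frac{r^2/2+V(s)}{W^2}\Big)+\fo,\qquad\fo(x)=R^2\phi(\n x/R).
\end{equation}
The first term is constant for $r\geq3W$ and is extended by that constant. On $\{r\leq2W\}$ we have $f=r^2/2+V(s)$, and in particular $\nabla f(0)=0$.

By \eqref{eq:fermi}, the function $r^2/2+V(s)$ has gradient at most $CW$ and bounded higher derivatives on $\{r\leq3W\}$. The chain rule gives $\n{\nabla^jf}\leq C_j$ for all $j\geq2$. So Assumption~\ref{as:2} holds with an absolute constant in place of $L$, and we use that constant when applying the lemmas. Next, $\n{\nabla f(x)-x}\leq3R$ everywhere, so
\[
\ip{\nabla f(x)-\nabla f(x'),x-x'}\geq\n{x-x'}^2-6R\n{x-x'}\geq\tfrac12\n{x-x'}^2-18R^2 .
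\]
Condition \eqref{eq:cond} gives $18R^2\leq b$, because either $k=d$ or $e^{4h/(k-3)}\leq e^5$. This verifies Assumption~\ref{as:1}. Also, $\nabla^2f\succeq I/2$ for $\n x\geq4R$.

\medskip\noindent\textbf{Step 2: a tilted measure that is almost invariant.}
Let $U_0(s)=\int_0^sJ_V$. Since $J_V$ is odd and $2\ell$-periodic, $U_0$ is even and $2\ell$-periodic. By \eqref{eq:ratchet}, $|U_0(s)+|s|/8|\leq C$ on $[-\ell,\ell]$. Let $U$ be $U_0(s)$ times a fixed smooth cutoff in $r/W$, equal to one for $r\leq2W$ and zero for $r\geq3W$. Put
\[
\mu\propto\exp(-f+\eta u+\eta^2U).
\]
On $\cT$ we have $\eta|u|\leq1$. So the unnormalized density is within constant factors of $e^{-\eta^2|s|/8-\n z^2/2}$ there, and its integral over $\cT$ lies between $1$ and $\eta^{-4}$.

The weight in Lemma~\ref{lem:exp} satisfies $\Pi\leq CW^C$ on $\cT$ and $\Pi\leq(\eta^{-1}+\n x)^C$ everywhere. We also have $U\leq C$, and $\eta u\leq1+\fo/2$ because $\n{\nabla f}^2\leq CW^2+2\fo$. On $\{r>W/2\}$, the first term of \eqref{eq:f} is at least $W^2/8-2$. Finally, $R^2\geq k$ gives
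\[
\fo/2\geq\tfrac14(\n x-2R)_+^2\geq k\n x^2/(8R^2)-k .
\]
A Gaussian integral now yields
\begin{equation}\label{eq:tail}
\int_{r>W/2}(1+\Pi)\,d\mu\leq e^{-W^2/8}\,\eta^{-C}\,(CR/\sqrt k)^k\leq e^{-W^2/8}(Cq)^h\leq\tau .
\end{equation}
Here we used $(h/k)^{k/2}\leq e^h$ and $k/(k-3)\leq4$. The same computation gives $\tg(r>W/2)\leq\tau$.

We claim that, on $\cT$,
\begin{equation}\label{eq:beta}
\n{J_f-\nabla U}\leq\beta/2,\qquad\text{where }\beta=C(1+|\zeta|)^C/W .
\end{equation}
Formula \eqref{eq:J} commutes with isometries, acts blockwise on sums of functions of separate variables, and vanishes for $\n y^2/2$. It therefore suffices to consider the function $V(s)+\zeta^2/2$ in the plane. At a given point, choose Cartesian coordinates $(\bar s,\bar\zeta)$ that take the same values as $(s,\zeta)$, with axes along $\nabla s$ and $\nabla\zeta$. For $V(\bar s)+\bar\zeta^2/2$, the field \eqref{eq:J} is exactly $\nabla[U_0(\bar s)]$. By \eqref{eq:fermi}, the derivatives of the two coordinate systems differ by at most $C(1+|\zeta|)/W$ at this point. Since \eqref{eq:J} is a fixed polynomial in derivatives of the potential, \eqref{eq:beta} follows.

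Next we show that, whenever $|g|\leq1$ and $\n{\nabla g}\leq2\eta^{-1/2}$,
\begin{equation}\label{eq:almost}
|\mu Pg-\mu g|\leq\eta^3\int_\cT\beta\n{\nabla g}\,d\mu+\tau .
\end{equation}
The main term in Lemma~\ref{lem:exp} is handled by \eqref{eq:beta} and \eqref{eq:tail}. For the remainder, consider the event $\{r(x)\leq W/2,\ \n\xi\leq W\}$. On it, $\Pi(x)\leq CW^C$ and $\n{\tx_t-x}\leq C\sqrt\eta\,W$, so $\tx_t\in\cT$. By \eqref{eq:db}, such pairs satisfy $\mu(x)\pi_t(x,x')\leq C\mu(x')\pi_t(x',x)$, where $\pi_t$ is the transition density of a step of size $t$. This event thus contributes at most $C\eta^4W^C\int_\cT\n{\nabla g}\,d\mu$, which is absorbed into $\beta$. Its complement contributes at most $C\eta^{7/2}W^C\tau$, by \eqref{eq:tail} and the bound $\mathbb P(\n\xi>W)\leq2^{k/2}e^{-W^2/4}\leq\tau$. This proves \eqref{eq:almost}.

\medskip\noindent\textbf{Step 3: estimates in $L^2(\mu)$.}
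Let $e(g)=\int_\cT\n{\nabla g}^2d\mu$. For Lipschitz $g$ of oscillation at most one,
\begin{equation}\label{eq:poinc}
\Var_\mu g\leq C\eta^{-4}e(g)+\tau,\qquad
\int_\cT\beta^2g^2d\mu\leq CW^{-2}\mu(g^2)+CW^Ce(g).
\end{equation}
The first bound follows from Lemma~\ref{lem:known}(i)--(iii), applied to the product density $e^{-\eta^2|s|/8-\n z^2/2}$, and from \eqref{eq:tail}. For the second, let $\gamma$ be the truncated Gaussian law on a cross-section. Subtracting the mean of $g$ on that cross-section gives
\[
\gamma(\beta^2g^2)\leq2\gamma(\beta^2)\,\gamma(g^2)+2\sup\beta^2\cdot\gamma\n{\nabla_zg}^2 .
\]
Now use $\gamma(\beta^2)\leq CW^{-2}$ and integrate in $s$.

Let $A=\{x\in\cT:|s|\geq\ell/4\}$. On $\cT$, the $s$-marginal of $\tg$ is proportional to $e^{-V}$, because the Jacobian $1-K\zeta$ averages to one on each cross-section. Hence
\begin{equation}\label{eq:massA}
\tg(A)\geq0.7 .
\end{equation}
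Put $g_0=(1-\mathrm{dist}(\cdot,A))_+$ and
\[
g_j=P^jg_0,\quad m_j=\mu g_j,\quad v_j=\Var_\mu g_j,\quad e_j=e(g_j),\quad a_j=v_j+\eta e_j/4 .
\]
Then $m_0+a_0\leq Ce^{-\eta^2\ell/32}+C\tau\leq\eta^{p/40}$. By \eqref{eq:rev}, $\n{\nabla g_j}\leq\eta^{-1/2}$. Applying \eqref{eq:almost}, Young's inequality and \eqref{eq:poinc}, we get
\begin{align*}
\big|(\mu P-\mu)(g_j-m_j)^2\big|
&\leq\tfrac18\eta e_j+8\eta^5\int_\cT\beta^2(g_j-m_j)^2d\mu+\tau\\
&\leq\big(\tfrac18+CW^{-2}+C\eta^4W^C\big)\eta e_j+2\tau\;\leq\;\tfrac14\eta e_j+2\tau .
\end{align*}
On the other hand, \eqref{eq:rev} gives
\[
v_{j+1}\leq\mu\big[(Pg_j-m_j)^2\big]\leq\mu P\big[(g_j-m_j)^2\big]-\eta e_{j+1}.
\]
So $a_{j+1}+\frac34\eta e_{j+1}\leq a_j+2\tau$. By \eqref{eq:poinc}, this implies $(1+c\eta^5)a_{j+1}\leq a_j+3\tau$, and therefore
\[
a_j\leq e^{-c\eta^5j}\eta^{p/40}+C\eta^{-5}\tau .
\]
Applying \eqref{eq:almost} to $g_j$ gives $|m_{j+1}-m_j|\leq\sqrt{a_j}+\tau$. For $j\leq N_*$, summation yields $m_j\leq C\eta^{p/80-5}+C\eta^{-3}\tau^{1/4}$. In summary,
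\begin{equation}\label{eq:L2}
m_j\leq0.01\ \ (j\leq N_*),\qquad v_j\leq2\eta^{p/40}\ \ (j\geq0),\qquad v_j\leq\tau^{1/2}\ \ (j\geq\eta^{-6}).
\end{equation}

\medskip\noindent\textbf{Step 4: pointwise estimates.}
Let $\cK=\{r\leq10\sqrt h\}$ and $n_0=\lceil1/\eta\rceil$. Start LMC at $x\in\cK$, where $\n{\nabla f(x)}\leq C\sqrt h$. By Doob's inequality, the partial sums of the noise up to time $n_0$ have norm at most $20\sqrt h$, with probability at least $0.99$. By Gr\"onwall's inequality, the event
\[
\mathcal G=\{\n{x_i-x}\leq C\sqrt h\text{ for all }i\leq n_0\}
\]
then has probability at least $0.99$. On this event, $\n{\nabla f(x_i)}^2\leq Ch$.

Let $Z$ be the density of the LMC path with respect to the Gaussian random walk without drift. Under that walk, the $i$th factor of $Z$ has conditional second moment $\exp(\eta\n{\nabla f(x_i)}^2/2)$. Thus $\E[Z^2\mathbf 1_{\mathcal G}]\leq e^{Ch}$. The endpoint of the walk has Lebesgue density at most one. On the ball of radius $C\sqrt h$ around $x$, which lies in $\cT$, the density of $\mu$ is at least $\eta^Ce^{-\eta^2|s(x)|/8}$. The Cauchy--Schwarz inequality gives
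\[
|g_{j+n_0}(x)-m_j|\leq0.01+\eta^{-C}e^{\eta^2|s(x)|/16}\sqrt{v_j}.
\]
The exponential factor is at most $2$ if $\n x\leq10\sqrt h$, and at most $\eta^{-Cp}$ in general. By \eqref{eq:L2} and the choice of $p$ and $q$,
\begin{align}
g_j(x)&\leq0.03\qquad\text{for }\n x\leq10\sqrt h,\quad 0\leq j\leq N_*,\label{eq:near}\\
g_j(x)&\leq0.03\qquad\text{for }x\in\cK,\quad N_*/2\leq j\leq N_*.\label{eq:core}
\end{align}
For $j<n_0$, the first bound holds because $g_0(x_j)=0$ on $\mathcal G$. Since $\mathbb P(\n{x_0}>10\sqrt h)\leq0.01$, we obtain $\rho_N(A)\leq0.04$ for all $N\leq N_*$.

\medskip\noindent\textbf{Step 5: all later times.}
The chain eventually escapes over the walls of the valley. We show that it returns to $\cK$ in far fewer than $N_*$ steps.

Let $x\notin\cK$, and let $\bar x$ be a nearest point on the curve. Then
\begin{equation}\label{eq:inward}
\n{x-\eta\nabla f(x)-\bar x}\leq r(x).
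\end{equation}
Indeed, for $r\leq3W$ the gradient is $\vartheta'\cdot(x-\bar x+V'\nabla s)$, where $V'\nabla s$ is bounded and orthogonal to $x-\bar x$. The squared left side is then at most $(1-\eta\vartheta')^2r^2+C(\eta\vartheta')^2\leq r^2$. For $r>3W$ the gradient is $\nabla\fo$, and the map $x\mapsto x-\eta\nabla\fo(x)$ is nonexpansive and fixes $\bar x$.

Let $\omega(v)=(1+t)^{-k}$ for $v\in\R^k$, where $t=\n v^2/h$. Then
\[
\Delta\omega=\frac{2k}h(1+t)^{-k-2}\big((k+2)t-k\big).
\]
This is always at least $-2k$, and it is at least $\frac{2k}h(1+t)^{-k-1}$ when $t\geq1$. Put
\[
\Theta=(1+r^2/h)^{-k},\qquad\delta_1=h^{-1}(122R^2/h)^{-k-1}\geq(Cq)^{-Ch}.
\]
We have $\Theta\geq\omega(\cdot-\bar x)$, with equality at $x$, and $e^{\eta\Delta}\omega$ is radially nonincreasing. So \eqref{eq:inward} gives
\[
P\Theta(x)-\Theta(x)\geq\int_0^\eta\E\,\Delta\omega\big(x-\bar x+\sqrt{2t'}\,\xi\big)\,dt' .
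\]
The event $\{\sqrt{2\eta}\n\xi>\sqrt h\}$ has probability at most $e^{-c/\eta}$, which is negligible compared with $\delta_1/k$. Since $r(x)\leq\n x$, the right side is at least $\eta\delta_1$ for $\n x\leq10R$, and at least $-\eta\delta_1$ otherwise.

The bound $\n{\nabla f(x)-x}\leq3R$ implies $P\n\cdot^2(x)\leq(1-\eta)\n x^2+11\eta R^2$. In particular, $\E\n{x_j}^2\leq11R^2$ for all $j$. Combining these estimates, the nonnegative function
\[
\Psi=\frac{\n x^2}{22R^2}+\frac{1-\Theta}{\delta_1}
\quad\text{satisfies}\quad P\Psi\leq\Psi-\frac\eta2\quad\text{outside }\cK .
\]
By optional stopping, the expected wait for a visit to $\cK$, from any deterministic time, is at most
\[
(1+2/\delta_1)/\eta\leq(Cq)^{Ch}\leq N_*/200 .
\]

Now let $N>N_*$. With probability at least $0.99$, the first visit to $\cK$ at or after time $N-N_*$ occurs by time $N-N_*/2$. The strong Markov property and \eqref{eq:core} give $\rho_N(A)\leq0.04$. Comparison with \eqref{eq:massA} completes the proof.\qed

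\subsection{Proof of Theorem~\ref{thm:upper}}
Rescale so that $L=1$. With a large enough constant in the theorem, either hypothesis $\delta\leq1$ makes $\eta B^C$ as small as we need. Lemma~\ref{lem:gamma} gives $\lp/\eta\leq e^{CB}$. For a large absolute constant $A$, set
\[
\tau=e^{-AB^2},\qquad M=\lceil A^2B^2\lp/\eta\rceil .
\]
By Lemma~\ref{lem:apriori} and the bound $|u|\leq d+\n x^2$, both $\tg$ and $\tg e^{\eta u}$ are at most $e^{CB-\n x^2/(8\kappa)}$. Choose $D=CB^2$, with $C$ depending on $A$, so that their tails beyond $D/2$, and the tail of $\xi$ beyond $D/2$, are at most $\tau^2/2$. We require this also after multiplication by the polynomial weights that appear below.

\medskip\noindent\textbf{Step 1: one step from the target.}
For $0<t\leq\eta$, consider the symmetric set of pairs $(x,x')$ with $\n x,\n{x'}\leq D$ and $\n{x-x'}\leq\sqrt tD$. If $x\sim\tg$, then $(x,\tx_t)$ lies in this set except with probability $\tau^2$. On this set, the right side of \eqref{eq:db} is at most $2\eta D^2$. Exchanging $x$ and $x'$ gives
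\begin{equation}\label{eq:one}
|\E\varphi(\tx_t)-\tg\varphi|\leq C\eta D^2\,\tg\varphi+2\tau^2\qquad(0\leq\varphi\leq1).
\end{equation}

\medskip\noindent\textbf{Step 2: verifying \eqref{eq:resid}.}
Under Assumption~\ref{as:1} alone, take $\mu=\tg$. The Hessian $H$ exists almost everywhere. For smooth $g$, integration by parts, first in $x$ and then in $\xi$, gives
\begin{align*}
\frac d{dt}\E g(\tx_t)&=\E\big[\Delta g(\tx_t)-\ip{\nabla f(x),\nabla g(\tx_t)}\big]\\
&=t\,\E\big[H(x):\nabla^2g(\tx_t)\big]=\sqrt{t/2}\;\E\ip{H(x)\xi,\nabla g(\tx_t)} .
\end{align*}
Truncate at $\n\xi\leq D$, apply \eqref{eq:one} to $\n{\nabla g}/\n{\nabla g}_\infty$, and integrate in $t$. This proves \eqref{eq:resid} with $\theta=CD\sqrt\eta$. Mollification extends it to Lipschitz $g$.

Under Assumption~\ref{as:2}, apply Lemma~\ref{lem:exp} with $U=0$ to $\bar\mu\propto\tg e^{\eta u}$. On $\{\n x\leq D\}$ we have $\Pi\leq CD^C$ and $\bar\mu\leq2\tg$. By \eqref{eq:one},
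\[
|\bar\mu Pg-\bar\mu g|\leq CD^C\eta^3\,\tg\n{\nabla g}+C\tau^2\n{\nabla g}_\infty .
\]
The measure $\mu\propto\tg\exp(\eta u\mathbf 1_{\n x\leq D})$ is within $C\tau^2$ of $\bar\mu$ in total variation. It therefore satisfies \eqref{eq:resid} with $\theta=CD^C\eta^2$.

In both cases $|\mu/\tg-1|\leq C\eta D^2$. Lemma~\ref{lem:stab} and \eqref{eq:one} now give
\begin{equation}\label{eq:close}
|\mu P^j\varphi-\tg\varphi|\leq\delta_0\,\tg\varphi+\tau^{1/2}\qquad(0\leq j\leq M,\ 0\leq\varphi\leq1),
\end{equation}
where $\delta_0=C(\theta\Gamma B^2+\eta D^2)\leq\delta/2$.

\medskip\noindent\textbf{Step 3: mixing.}
Fix $0\leq\varphi\leq1$. Put $G_j=P^{M-j}\varphi$ and $v_j=\Var_{\mu P^j}G_j$. For $j<M$, inequality \eqref{eq:rev} gives $\eta\n{\nabla G_j}^2\leq1$ and
\[
v_{j+1}\geq v_j+\mu P^j\big(\eta\n{\nabla G_j}^2\big).
\]
Using \eqref{eq:close}, the Poincar\'e inequality, and \eqref{eq:close} again, we have
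\[
v_j\leq2\lp\,\tg\n{\nabla G_j}^2+\tau^{1/2}
\leq\frac{4\lp}\eta\Big(\mu P^j\big(\eta\n{\nabla G_j}^2\big)+2\tau^{1/2}\Big).
\]
Hence $v_{j+1}\geq(1+\eta/(4\lp))v_j-2\tau^{1/2}$. Since $v_M\leq1$,
\[
v_0\leq\big(1+\eta/(4\lp)\big)^{-M}+8\lp\tau^{1/2}/\eta\leq\tau^{1/3}.
\]
For any $N>M$, Lemma~\ref{lem:apriori} and the Cauchy--Schwarz inequality yield
\[
|\rho_N\varphi-\mu P^M\varphi|\leq\n{\rho_{N-M}/\tg}_{L^2(\tg)}\sqrt{2v_0}\leq\tau^{1/7}.
\]

\medskip\noindent\textbf{Step 4: Chi-squared divergence.}
We have shown that $|\rho_N\varphi-\tg\varphi|\leq\delta_0\tg\varphi+2\tau^{1/7}$ for all $0\leq\varphi\leq1$. Let $Y=(|\rho_N/\tg-1|-\delta_0)_+$. Testing the sets $\{\rho_N/\tg>1+\delta_0\}$ and $\{\rho_N/\tg<1-\delta_0\}$ gives $\tg Y\leq4\tau^{1/7}$. Lemma~\ref{lem:apriori} gives $\tg(Y^3)\leq e^{CB^2}$, with $C$ independent of $A$. For large $A$, therefore,
\[
\tg(Y^2)\leq\big(\tg Y\cdot\tg(Y^3)\big)^{1/2}\leq\eta^2 .
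\]
We conclude that $\chi^2(\rho_N|\tg)^{1/2}\leq\delta_0+\eta\leq\delta$. Finally, $M<CB^2\lambda/\eta$.\qed

\section{Main Technical Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Put $g_j=P^j\varphi$ and $\psi=\eta\sum_{j=1}^Ng_j$. Then $0\leq\psi\leq N$, and $\n{\nabla\psi}\leq N$ by \eqref{eq:rev}. Moreover,
\[
P\psi-\psi=\eta(g_{N+1}-g_1).
\]
Define
\[
G=\tg\n{\nabla\psi},\qquad S=\mu g_1+\mu g_{N+1}+N\tau/\eta,\qquad E=S+\theta G .
\]
Our goal is the bound $G\leq C\Gamma\Lambda S$. For any $K$-Lipschitz function $\Phi$ on $[0,N]$, applying \eqref{eq:resid} to $\Phi(\psi)-\Phi(0)$ gives
\begin{equation}\label{eq:jensen}
\mu\big[P\Phi(\psi)-\Phi(P\psi)\big]=(\mu P-\mu)\Phi(\psi)+\mu\big[\Phi(\psi)-\Phi(P\psi)\big]\leq2K\eta E .
\end{equation}

For a level $z\in[0,N]$, let $u_\pm=\tau+(\psi-z)_\pm$ and $v_\pm=Pu_\pm$. Then $v_+-v_-=P\psi-z$, and
\[
\min(v_+,v_-)=\tau+P(\psi-z)_+-(P\psi-z)_+ .
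\]
So \eqref{eq:jensen} with $\Phi(t)=(t-z)_+$ gives
\begin{equation}\label{eq:min}
\tg\min(v_+,v_-)\leq6\eta E .
\end{equation}
Next let $\phi(t)=t\log(t/\tau)$, which is increasing on $[\tau,\infty)$. The function $\Phi(t)=\phi(\tau+(t-z)_\pm)$ is $\Lambda$-Lipschitz on $[0,N]$. Since $v_\pm\geq\tau+(P\psi-z)_\pm$,
\[
\Ent_Pu_\pm=P\phi(u_\pm)-\phi(v_\pm)\leq P\Phi(\psi)-\Phi(P\psi).
\]
Combining \eqref{eq:rev} and \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:fisher}
\tg\big(\n{\nabla v_\pm}^2/v_\pm\big)\leq8\Lambda E .
\end{equation}

These bounds hold for every $z$, so we may choose a separate level for each set $S_i$ of a cover satisfying \eqref{eq:cover}. The function $w=\sqrt{v_+}-\sqrt{v_-}$ depends continuously on $z$. It is nonnegative at $z=0$ and nonpositive at $z=N$. Choose $z$ with $\int_{S_i}w\,d\tg=0$. By \eqref{eq:cover} and \eqref{eq:fisher},
\[
\int_{S_i}w^2d\tg\leq8\lambda_i\Lambda E .
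\]
Since $v_\pm\leq2w^2+2\min(v_+,v_-)$ and $\lambda_i\geq1$, it follows from \eqref{eq:min} that $\int_{S_i}v_\pm\,d\tg\leq C\lambda_i\Lambda E$. The Cauchy--Schwarz inequality and \eqref{eq:fisher} give
\[
\int_{S_i}\n{\nabla P\psi}\,d\tg\leq\sum_\pm\int_{S_i}\n{\nabla v_\pm}\,d\tg\leq C\sqrt{\lambda_i}\,\Lambda E .
\]
Summing over $i$ and optimizing the cover, we get $\tg\n{\nabla P\psi}\leq C\Gamma\Lambda E$.

It remains to pass from $P\psi$ to $\psi$. We have $\Ent_P(\tau+g_{j-1})\leq\Lambda(\tau+g_j)$, so \eqref{eq:rev} gives $\n{\nabla g_j}\leq\sqrt{2\Lambda/\eta}\,(\tau+g_j)$ for $j\geq1$. Thus $\tg\n{\nabla P\psi-\nabla\psi}\leq C\sqrt{\eta\Lambda}\,S$. As $\Gamma\geq1$, we conclude that
\[
G\leq C\Gamma\Lambda(S+\theta G).
\]
Since $G$ is finite and $\theta\Gamma\Lambda\leq c$, this gives $G\leq C\Gamma\Lambda S$. A last application of \eqref{eq:resid} yields
\[
|\mu g_{N+1}-\mu g_1|=\eta^{-1}|\mu P\psi-\mu\psi|\leq C\theta\Gamma\Lambda S+2N\tau/\eta .
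\]
Insert $S\leq2\mu g_1+|\mu g_{N+1}-\mu g_1|+N\tau/\eta$ and absorb the middle term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Suppose that $\mathcal C$ differs from a right angle only within distance $C_0$ of the vertex, and put $w=10(C_0+50)W$. For even $n\geq4$, let $D=C_1wn^{1/(k-3)}$, with $C_1$ a large constant. Draw points $z_i$, $i\in\mathbb Z/n\mathbb Z$, independently and uniformly from the ball of radius $D$ in $\R^{k-1}$. Let $I_i$ be the segment $[z_i,z_{i+1}]$.

For two segments with no common endpoint index, consider the event that they come within distance $w$. Discretize both segment parameters with mesh at most $w/(2D)$. On this event, one of at most $(3D/w)^2$ pairs of grid points is within distance $3w$. Each grid point gives weight at least $1/2$ to one of its endpoints. Conditioning on the other three endpoints bounds the probability for one pair by $(6w/D)^{k-1}$. The event therefore has probability at most $324(6w/D)^{k-3}$, and it shares variables with at most $8n$ other such events. For large $C_1$, Lemma~\ref{lem:known}(v) provides a configuration in which none occurs.

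Form a closed polygon in $\R\times\R^{k-1}$ from the edges $[0,D]\times\{z_i\}$, the edges $\{D\}\times I_i$ for odd $i$, and the edges $\{0\}\times I_i$ for even $i$. All its angles are right angles. If $j\notin\{i,i+1\}$, then $z_j$ lies on a segment sharing no index with $I_i$, so it is more than $w$ away from $I_i$. Consequently all edges are longer than $w$, and nonadjacent edges are more than $w$ apart.

Round each corner with a copy of $W\mathcal C$. By the choice of $w$, a ball of radius $50W$ meets only one edge, or two adjacent edges and their corner. This gives the required local description. The length of the curve is within constant factors of $nD=C_1wn^{(k-2)/(k-3)}$. That quantity grows by a factor of at most $9/4$ between consecutive even values of $n$, so we can arrange $\ell_0\leq\ell\leq C\ell_0$. The diameter is at most $3D\leq CW(\ell_0/W)^{1/(k-2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
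Let $L=1$. The trivial cover gives $\Gamma^2\leq\lp$. Lemma~\ref{lem:known}(iv), with $K=m/2$ and $R^2=2\kappa b$, gives $\lp\leq C\kappa e^{C\kappa b}$.

For the second bound, put $R_1=2\sqrt{\kappa(b+d)}$. Cover the centered ball of radius $R_1+1$ by
\[
n\leq\big(1+2(R_1+1)/\sqrt d\big)^d\leq\big(C\kappa(1+b/d)\big)^{d/2}
\]
balls $Q_i$ of radius $\sqrt d$, with centers $y_i$. Let $Q_i^+$ be the concentric balls of radius $2\sqrt d$. Let $S_i$ consist of the points whose projection onto the centered ball lies in $Q_i$. The function $f+\n{\cdot-y_i}^2$ is $1$-strongly convex. So, by Lemma~\ref{lem:known}(i) and~(iii), the target conditioned on $Q_i^+$ has Poincar\'e constant at most $e^{4d}$.

Along the ray in a unit direction $v$, the weight $\omega(t)=t^{d-1}e^{-f(tv)}$ satisfies
\[
-\omega'/\omega\geq t/\kappa-(b+d)/t\geq\kappa^{-1/2}\qquad(t\geq R_1).
\]
If $F(R_1)=0$, integration by parts over $[R_1,\infty)$ gives $\kappa^{-1/2}\int F^2\omega\leq2\int FF'\omega$. Hence $\int F^2\omega\leq4\kappa\int F'^2\omega$. Apply this to $F(t)=\min(t-R_1,1)(g(tv)-z)$, and integrate over the directions with $(R_1+1)v\in Q_i$. The corresponding segments $[R_1,R_1+1]v$ lie in $Q_i^+$, so
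\[
\int_{S_i}(g-z)^2d\tg\leq8\kappa\,\tg\n{\nabla g}^2+(1+8\kappa)\int_{Q_i^+}(g-z)^2d\tg .
\]
Thus \eqref{eq:cover} holds with $\lambda_i=C\kappa e^{4d}$, and summing over $i$ proves the claim.
\end{proof}

\section{Useful Lemmas}
\begin{lemma}\label{lem:step}
Let $\nabla f$ be $L$-Lipschitz and $L\eta\leq1/4$. For bounded measurable $g$, assumed bounded below by a positive constant in the second inequality,
\begin{equation}\label{eq:rev}
\eta\n{\nabla Pg}^2\leq P(g^2)-(Pg)^2,\qquad\eta\n{\nabla Pg}^2\leq2\,Pg\cdot\Ent_Pg,
\end{equation}
where $\Ent_Pg=P(g\log g)-Pg\log Pg$. Moreover, the density $\pi_t(x,\cdot)$ of $\tx_t$ satisfies
\begin{equation}\label{eq:db}
\Big|\log\frac{\tg(x)\pi_t(x,y)}{\tg(y)\pi_t(y,x)}\Big|\leq L\n{x-y}^2+\frac t4\big(\n{\nabla f(x)}^2+\n{\nabla f(y)}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{eq:rev} come from the reverse Gaussian Poincar\'e and logarithmic Sobolev inequalities \cite{BGL}. Almost everywhere, $\nabla Pg=(I-\eta H)\E[\xi g(\tx_\eta)]/\sqrt{2\eta}$, so $\eta\n{\nabla Pg}^2\leq\n{\E[\xi g(\tx_\eta)]}^2$. The Cauchy--Schwarz inequality gives the first bound. The second holds because the squared norm of the mean of a law is at most twice its KL divergence from $\mathcal N(0,I)$. The logarithm in \eqref{eq:db} equals
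\[
f(y)-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(y),y-x}+\tfrac t4\big(\n{\nabla f(y)}^2-\n{\nabla f(x)}^2\big),
\]
and smoothness gives the stated estimate.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let Assumption~\ref{as:1} hold with $L=1$, let $\eta d\leq c$, and let $B$ be as in Theorem~\ref{thm:upper}. Then
\[
\tg(x)\leq e^{CB-\n x^2/(4\kappa)},\qquad\sup_{j\geq1}\int(\rho_j/\tg)^3d\tg\leq e^{CB^2}.
\]
\end{lemma}
\begin{proof}
Normalize $f$ so that $\tg=e^{-f}$. At radius $t$, the radial derivative of $f$ is at least $-t$, and it is at least $t/(2\kappa)$ when $t^2\geq2\kappa b$. Therefore
\[
\n x^2/(4\kappa)-2\kappa b\leq f(x)-f(0)\leq\n x^2/2 .
\]
Integration gives $0\leq f(0)\leq CB$, and the first claim follows.

Let $F=e^{3f/4}$ and $a=\nabla f(x)$. The bound $f(x+v)\leq f(x)+\ip{a,v}+\n v^2/2$ and a Gaussian integral give
\[
PF(x)\leq F(x)\exp\big(C\eta d-\eta\n a^2/8\big).
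\]
For $\n x^2\geq CB^2$ we have $\n a\geq\n x/(2\kappa)$, and the last factor is at most $1-\eta$. Hence $PF\leq(1-\eta)F+\eta e^{CB^2}$ everywhere. Since $\rho_0F\leq e^{CB}$, we get $\sup_j\rho_jF\leq e^{CB^2}$.

For $\eta\leq1/2$, the quadratic inequality
\[
\n{v+\eta a}^2/(4\eta)\geq\tfrac34\big(\ip{a,v}+\n v^2/2\big)
\]
holds for all $v$. It shows that $\pi_\eta(x,y)\leq(4\pi\eta)^{-d/2}F(x)/F(y)$. Thus $\rho_j\leq e^{CB^2}e^{-3f/4}$ for $j\geq1$, and $\int\rho_j^3/\tg^2\leq e^{CB^2}\int e^{-f/4}\leq e^{CB^2}$.
\end{proof}

\begin{lemma}[Published results]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(i)] A density $e^{-F}$ on a convex set, with $F$ $1$-strongly convex, has Poincar\'e constant at most one \cite{BGL}.
\item[(ii)] A log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \cite{Bob}.
\item[(iii)] The Poincar\'e constant of a product is the largest constant of its factors. Multiplying a density by $e^w$ increases the constant by a factor of at most $e^{\sup w-\inf w}$ \cite{BGL}.
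\item[(iv)] Suppose that $\nabla f$ is $L$-Lipschitz, and that $\ip{\nabla f(x)-\nabla f(y),x-y}\geq K\n{x-y}^2$ whenever $\n{x-y}\geq R$, where $K>0$. Then $\lp\leq C(R^2+1/K)e^{CLR^2}$. This is the reflection coupling bound on the spectral gap \cite{CW,Ebe}.
\item[(v)] Consider finitely many events determined by independent variables. If each has probability at most $p$ and shares variables with at most $\Delta\geq1$ others, and if $4p\Delta\leq1$, then with positive probability none occurs \cite{EL}.
\end{enumerate}
\end{lemma}

\end{document}
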